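\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\square$\par\smallskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\LARGE Tight Complexity Bounds for Minimal Sensor Placement\\ for Generic State and Unknown Input Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to make a structured linear system with $n$ states and $q$ unknown inputs generically state and input observable using the fewest dedicated sensors. The input matrix is assumed to have full generic column rank. Cheng, Zhang, Amin and Xia showed that this problem is NP-hard, and stated that it cannot be approximated within a factor of $(1-o(1))\log n$. We show that the approximation threshold is in fact $2$. A polynomial-time algorithm exceeds the optimum by at most $q$ sensors and at most a factor of $2$, while every constant factor below $2$ is NP-hard to achieve. The logarithmic bound is therefore false unless $\mathrm{P}=\mathrm{NP}$. We then give a deterministic algorithm that finds an optimal placement in time $2^{O(q\log q)}n^{O(1)}$, for any network topology. In particular, the problem is polynomially solvable for every fixed number of inputs; the earlier exact algorithm required one dedicated input and a self-loop at every state. Under the Exponential Time Hypothesis, time $2^{o(q\log q)}n^{O(1)}$ is impossible. Both lower bounds hold even for dedicated inputs.
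\end{abstract}

\section{Introduction}
A linear system driven by unknown inputs is state and input observable (SIO) when its outputs determine both the state and the inputs. The property matters in fault diagnosis and in security, because it rules out attacks that leave no trace in the measurements. For a large network one often knows only which entries of the system matrices are zero. One then asks for generic SIO (GSIO), that is, SIO for almost all values of the remaining entries.

Graph conditions for GSIO, and ways of restoring it with additional sensors, were developed in \cite{BHM,BH09,BH11}. In that work one sensor may combine many states. A dedicated sensor reads a single state. Without unknown inputs, a smallest set of dedicated sensors can be found in polynomial time \cite{PKA}. Matroid intersection has been used for related input selection problems \cite{CABP}, whereas dedicated input selection for structural descriptor systems is NP-hard \cite{TS}.

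The closest work is that of Cheng, Zhang, Amin and Xia \cite{CZAX}, who introduced the \emph{minimal GSIO problem} of finding the fewest dedicated sensors that give GSIO. Their main theorem \cite[Theorem 2]{CZAX} asserts that the problem is NP-hard, and that it is inapproximable within $(1-o(1))\log n$ unless $\mathrm{P}=\mathrm{NP}$. For dedicated inputs, they locate the optimum in an interval of length $q$, the number of inputs. They also ask whether the problem is tractable for one dedicated input, and solve this case when every state has a self-loop.

This paper determines both the approximability of the problem and the dependence of its exact complexity on $q$. Under the standing assumptions of \cite{CZAX} (Assumption~\ref{as} below), our contributions are the following.
\begin{itemize}
\item We compute, in polynomial time and for dedicated or non-dedicated inputs, a placement with at most $\OPT+q\le 2\,\OPT$ sensors, where $\OPT$ is the optimum (Theorem~\ref{th.apx}). This refutes the logarithmic bound unless $\mathrm{P}=\mathrm{NP}$. Remark~\ref{rm.gap} identifies the faulty step.
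\item We prove that neither the factor $2$ nor the coefficient of $q$ in this guarantee can be lowered by a constant unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th.hard}).
\item We solve the problem exactly in deterministic time $2^{O(q\log q)}n^{O(1)}$, with no condition on self-loops or on the topology (Theorem~\ref{th.fpt}). The case $q=1$ answers the question of \cite{CZAX}.
\item We prove that the exponent $q\log q$ is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem~\ref{th.eth}).
\end{itemize}

The algorithms rest on one observation. Every feasible placement determines a set of unmeasured vertices that is covered by $q$ paths from the inputs. Once this set is fixed, the rest of the problem is a matroid intersection. There may be $n^{\Omega(q)}$ such sets, and the main work is to show that $2^{O(q\log q)}$ of them suffice.

Section~\ref{s.prob} states the problem and Section~\ref{s.pre} collects the tools. Section~\ref{s.main} contains the results and their proofs. An example follows in Section~\ref{s.ex}, and Section~\ref{s.con} concludes.

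\section{Problem formulation}\label{s.prob}
Consider the system
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with state $x\in\mathbb{R}^n$ and unknown input $u\in\mathbb{R}^q$, $q\ge1$. The matrices are structured: each entry is either zero or an independent free parameter. A numerical realization is SIO exactly when the Rosenbrock matrix
\[
\begin{pmatrix}A-sI&B\\ C&D\end{pmatrix}
\]
has rank $n+q$ for every $s\in\mathbb{C}$ \cite[Lemma 1]{CZAX}. The structured system is \emph{GSIO} if almost all its realizations are SIO.

\begin{assumption}\label{as}
The generic rank of $B$ is $q$. Each sensor measures one state, and $D=0$ (except in Corollary~\ref{cor}).
\end{assumption}

Let $X$ be the set of states, $U=\{u_1,\dots,u_q\}$ the set of inputs, and $V=X\cup U$. A placement is a set $S\subseteq X$ of measured states. It is \emph{feasible} if the resulting system is GSIO.

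\smallskip
\textit{\textbf{Problem} ($\cP$):} Given the patterns of $A$ and $B$, find a feasible placement of minimum size $\OPT$.
\smallskip

The inputs are \emph{dedicated} if each of them drives one state. We assume this only where we say so.

\section{Preliminaries}\label{s.pre}
We abbreviate $T\cup\{v\}$ and $T\setminus\{v\}$ to $T+v$ and $T-v$, and write $[k]=\{1,\dots,k\}$. The digraph $\cG$ on $V$ has an arc $x_j\to x_i$ if $A_{ij}\ne0$ and an arc $u_j\to x_i$ if $B_{ij}\neq0$. For $T\subseteq V$, let $N(T)\subseteq X$ be the set of out-neighbors of vertices of $T$, and put
\[
N[T]=N(T)\cup(T\cap X).
\]
A \emph{sink SCC} of a digraph is the vertex set of a strongly connected component that no arc leaves. It may be a single vertex.

A \emph{matching} of $I\subseteq V$ is an injection $\mu:I\to X$ with $\mu(v)\in N(v)$ for all $v$. If one exists, $I$ is \emph{matchable}. An \emph{$s$-matching} is an injection with $\mu(v)\in N[v]$ for all $v$. By Assumption~\ref{as}, $U$ is matchable.

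A set $T$ is \emph{tight} if $|N[T]|=|T|$. On the subsets of a matchable set $I$, the function $|N[T]|-|T|$ is nonnegative and submodular. Hence $I$ has a unique largest tight subset. Every $s$-matching of $I$ maps each tight $T\subseteq I$ onto $N[T]=N(T)$.

For a matroid, $\cl$ denotes closure, and $/$ and $|$ denote contraction and restriction. The \emph{nullity} of a set is its size minus its rank. We use the following standard results \cite{Sch,Oxl}.
\begin{itemize}
\item \emph{Matroid intersection (Edmonds).} For matroids on $E$ with rank functions $r_1,r_2$, the largest size of a common independent set is $\min_{F\subseteq E}\,[r_1(F)+r_2(E\setminus F)]$. Such a set can be found in polynomial time from independence tests.
\item \emph{Independent transversals (Rado, Perfect).} A family of subsets of a matroid has distinct representatives forming an independent set if and only if the union of any $j$ of its members has rank at least $j$. The subfamilies with such representatives are the independent sets of a matroid.
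\item \emph{Hypergraphic matroids (Lorea \cite{Lor}).} Given finite sets $e_v$, the index sets $J$ such that $|\bigcup_{v\in J'}e_v|>|J'|$ for every nonempty $J'\subseteq J$ are the independent sets of a matroid. Independence can be tested by bipartite matching.
\end{itemize}

For $R\subseteq X$, let $\cH_R$ be the hypergraphic matroid on $V$ with $e_v=N[v]\setminus R$. The matchable subsets of $V$ form a transversal matroid. Contract $U$ in it and take the dual. This gives a matroid $\cM$ on $X$, with rank function $r$, such that
\begin{equation}\label{eq.span}
S\text{ spans }\cM\iff V\setminus S\text{ is matchable}.
\end{equation}

\section{Main results}\label{s.main}
\subsection{Conditions of Sensor Placement for GSIO}
For a placement $S$, form a bipartite graph with left side $V$ and right side $X\cup\{y_x:x\in S\}$. Its edges are $(v,x)$ for $x\in N(v)$, and $(x,y_x)$ for $x\in S$. The \emph{extended} graph also has the \emph{$s$-edges} $(x,x)$, $x\in X$. An edge coming from a self-loop counts as an $s$-edge.

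\begin{lemma}[{\cite[Proposition 4]{BH11}; see \cite[Lemma 3]{CZAX}}]\label{le.bh}
The placement $S$ is feasible if and only if 1) the bipartite graph has a matching that covers $V$, and 2) no square component of the Dulmage--Mendelsohn (DM) decomposition of the extended graph contains an $s$-edge.
\end{lemma}

Given 1), an edge lies in a square component exactly when it belongs to a perfect matching between some set of left vertices and the whole neighborhood of that set \cite{Mur}. This suggests the following notion.

\begin{definition}
A set $T\subseteq V$ is \emph{unimodular} if it is matchable and tight, and no $s$-matching of $T$ has a fixed point.
\end{definition}

The name refers to the submatrix of $(A-sI,\;B)$ with columns $T$ and rows $N[T]$, whose determinant is then generically nonzero and independent of $s$. Every tight subset of a unimodular set is unimodular, since its $s$-matchings extend to the whole set. When $V\setminus S$ is matchable, let $T_S$ denote its largest tight subset.

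\begin{lemma}\label{le.feas}
A placement $S$ is feasible if and only if $V\setminus S$ is matchable and $T_S$ is unimodular.
\end{lemma}
\begin{pf}
Each measured state $x$ can be matched to $y_x$, so condition 1) says that $V\setminus S$ is matchable. Consider a perfect matching between $T\subseteq V$ and its neighborhood in the extended graph. It matches $y_x$ to $x$ for all $x\in T\cap S$. The other edges form an $s$-matching of $T\setminus S$ onto $N[T\setminus S]$, so $T\setminus S$ is tight. Conversely, an $s$-matching of a tight subset of $V\setminus S$ is a perfect matching of this kind. The $s$-edges correspond to fixed points. Thus condition 2) says that all tight subsets of $V\setminus S$ are unimodular.
\end{pf}

\begin{lemma}\label{le.fix}
Let $T$ be unimodular, $R=N(T)$, and let $S$ be a placement disjoint from $T$. Put $J=V\setminus(S\cup T)$. Then $S$ is feasible with $T_S=T$ if and only if $J$ has a matching into $X\setminus R$ and $J$ is independent in $\cH_R$. In polynomial time one can find a smallest such placement, denoted $S(T)$, or decide that there is none.
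\end{lemma}
\begin{pf}
Every matching maps $T$ onto $R$. So $T\cup J$ is matchable exactly when $J$ has a matching into $X\setminus R$. In that case, for $J'\subseteq J$,
\[
|N[T\cup J']|-|T\cup J'|=|N[J']\setminus R|-|J'|\ge0 .
\]
Hence $T$ is the largest tight subset exactly when the inequality is strict for all nonempty $J'$. Lemma~\ref{le.feas} gives the equivalence. The two conditions define matroids on $V\setminus T$, and we need a largest common independent set containing $U\setminus T$. Check that $U\setminus T$ is independent in both, contract it, and apply matroid intersection.
\end{pf}

Let $T$ be unimodular, $R=N(T)$, and let $\mu$ be a matching of $T$. The arcs $v\to\mu(v)$ contain no cycle, because a cycle could be replaced by fixed points. Also $T\cap X\subseteq R$. These arcs therefore form $q$ disjoint paths that start at the inputs and cover $U\cup R$. A path may consist of an input alone. The last vertices of the paths form the set
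\[
H(T)=(U\cup R)\setminus T
\]
of \emph{heads}. For a head $h$, let $\Pi(h)$ be the set of \emph{states} that precede $h$ on its path.

\subsection{Approximation within a Factor of Two}
Let $T_0$ be the largest tight subset of $U$, which the DM decomposition provides in polynomial time. It contains no state, so it is unimodular.

\begin{theorem}\label{th.apx}
The placement $S(T_0)$ exists, can be computed in polynomial time, and satisfies
\[
|S(T_0)|\le\OPT+q\le2\,\OPT .
\]
\end{theorem}
\begin{pf}
Let $S$ be optimal and let $\mu$ be a matching of $V\setminus S$. Then $n+q-|S|\le n$, so $\OPT\ge q$. Put $S'=S\cup\mu(U)$, and let $T$ be a tight subset of $V\setminus S'$. Then $T\subseteq T_S$, so $T$ is unimodular. Each state of $T$ lies on one of the paths defined by $\mu$ on $T$, and the first state of that path is in $T\cap\mu(U)$. This intersection is empty, so $T\subseteq U$. Thus $T_{S'}=T_0$, and $S'$ is feasible by Lemma~\ref{le.feas}. Lemma~\ref{le.fix} gives $|S(T_0)|\le|S'|\le\OPT+q$.
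\end{pf}

\begin{remark}\label{rm.gap}
Theorem~\ref{th.apx} contradicts the inapproximability assertion of \cite[Theorem 2]{CZAX} unless $\mathrm{P}=\mathrm{NP}$. The reduction there turns a set cover instance with $q$ sets and optimum $k\le q$ into a system with optimum $q+k$. The added term $q$ is not a constant, and it destroys the multiplicative gap. The NP-hardness assertion is unaffected.
\end{remark}

\subsection{Complexity Analysis}
Both lower bounds use the following networks, which are a variant of the construction in \cite{CZAX}. A \emph{chain network} consists of $q$ disjoint paths
\[
u_i\to x_{i,1}\to\dots\to x_{i,\ell}\qquad(i\in[q])
\]
and two further kinds of states. A \emph{clause} has a self-loop and arcs to some path states. A \emph{token} has arcs to some path states and no self-loop. There are no other arcs, so the inputs are dedicated.

The \emph{ends} $x_{i,\ell}$ have no out-neighbors and belong to every feasible placement. For $S$ containing all ends, let $p_i$ be the least index with $x_{i,p_i}\in S$. A clause or token is \emph{satisfied} if it has an arc to some $x_{i,t}$ with $t>p_i$.

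\begin{lemma}\label{le.chain}
In a chain network, 1) if $S$ is feasible, then every clause outside $S$ is satisfied; 2) if $V\setminus S$ is matchable and all clauses and tokens are satisfied, then $S$ is feasible.
\end{lemma}
\begin{pf}
Let $T=U\cup\{x_{i,t}:t<p_i\}$. Its only $s$-matching sends each vertex to its successor. So $T$ is unimodular, with $R=N(T)=\{x_{i,t}:t\le p_i\}$.

If a clause $c\notin S$ is not satisfied, then $T+c$ is tight and has an $s$-matching that fixes $c$. This proves 1).

For 2), every vertex of $J=V\setminus(S\cup T)\subseteq X\setminus R$ has a path outside $R$ to an end, and the ends are not in $J$. Hence every nonempty $J'\subseteq J$ has an out-neighbor outside $J'\cup R$, so $|N[J']\setminus R|>|J'|$. Apply Lemma~\ref{le.fix}.
\end{pf}

\begin{theorem}\label{th.hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a feasible placement of size at most $(2-\varepsilon)\OPT$, and none always returns one of size at most $\OPT+(1-\varepsilon)q$. This holds even for dedicated inputs.
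\end{theorem}
\begin{pf}
Dinur, Guruswami, Khot and Regev \cite{DGKR} proved the following. For every $\delta>0$, given a uniform hypergraph on $q$ vertices with a sufficiently large constant edge size, it is NP-hard to distinguish $\tau\le\delta q$ from $\tau\ge(1-\delta)q$, where $\tau$ is the vertex cover number. (Their vertex weights are removed by duplicating vertices, as they note.)

Given such a hypergraph on $[q]$, build a chain network with $\ell=2$ and no tokens. For each edge $e$, add $q$ clauses, each with arcs to all $x_{i,2}$, $i\in e$. The ends, together with the states $x_{i,1}$ indexed by a vertex cover, are feasible by Lemma~\ref{le.chain}. So $\OPT\le q+\tau\le 2q$.

Conversely, if $S$ is feasible and $|S|<2q$, then every edge has a clause outside $S$. By Lemma~\ref{le.chain}, $\{i:x_{i,1}\in S\}$ is a vertex cover, so $|S|\ge q+\tau$. Therefore $\OPT=q+\tau$.

It is thus NP-hard to distinguish $\OPT\le(1+\delta)q$ from $\OPT\ge(2-\delta)q$. With $\delta=\varepsilon/4$, either guarantee would distinguish these cases.
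\end{pf}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{cm})$.

\begin{theorem}\label{th.eth}
Under ETH, $\cP$ cannot be solved in time $2^{o(q\log q)}n^{O(1)}$, even for dedicated inputs.
\end{theorem}
\begin{pf}
In $k\times k$ \textsc{Permutation Clique}, one is given a graph on $[k]\times[k]$ and asks for a permutation $(p_1,\dots,p_k)$ of $[k]$ such that the vertices $(i,p_i)$ form a clique. Under ETH this problem has no $2^{o(k\log k)}$ algorithm \cite[Corollary 2.6]{LMS}.

Build a chain network with $q=2k$ and $\ell=k+1$. Denote its path states by $x_{i,t}$ and $x'_{i,t}$, $i\in[k]$, and the positions of the first sensors by $p_i$ and $p'_i$. Add the following states.
\begin{itemize}
\item[(a)] For $a\in[k]$, a token $w_a$ with arcs to all $x_{i,a+1}$, and a token $w'_a$ with arcs to all $x'_{i,a+1}$.
\item[(b)] For $i\in[k]$ and $a\in[k+1]$, a clause with arcs to $x_{i,a}$ and $x'_{i,k+2-a}$.
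\item[(c)] For nonadjacent $(i,a)$ and $(j,b)$ with $i\ne j$, a clause with arcs to $x_{i,a}$, $x'_{i,k+1-a}$, $x_{j,b}$ and $x'_{j,k+1-b}$.
\end{itemize}
Then $n=O(k^4)$. The clauses (b) are all satisfied exactly when $p_i+p'_i\le k+1$ for all $i$; for necessity take $a=p_i$. If $p_i+p_i'=k+1$ for all $i$, then a clause (c) is satisfied exactly when $p_i\ne a$ or $p_j\ne b$. We claim that the required clique exists if and only if $\OPT\le4k$.

Given the clique, measure the ends and all $x_{i,p_i}$ and $x'_{i,k+1-p_i}$. Match each clause to itself and each unmeasured path vertex to its successor. Match $w_a$ to $x_{i,a+1}$, where $p_i=a$, and treat $w'_a$ likewise. All clauses and tokens are satisfied, so these $4k$ sensors are feasible.

Conversely, let $S$ be feasible with $|S|\le4k$. For $a\in[k]$, the set $\{w_a,x_{1,a},\dots,x_{k,a}\}$ has only $k$ out-neighbors, so it meets $S$. The same holds for its primed copy. With the $2k$ ends this accounts for all sensors. Hence each of these $2k$ sets contains exactly one sensor, and no clause is measured. By Lemma~\ref{le.chain}, all clauses are satisfied.

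The clauses (b) give $p_i,p'_i\le k$, so $p$ and $p'$ are permutations of $[k]$. Summing over $i$ shows that each inequality $p_i+p'_i\le k+1$ is an equality. The clauses (c) then show that the vertices $(i,p_i)$ form a clique.
\end{pf}

\subsection{An Exact Algorithm for the General Case}
By Lemma~\ref{le.fix}, it suffices to find $T_S$ for one optimal $S$. We grow this set from the inputs, extending its $q$ paths. The difficulty is to decide where each path stops, as there can be about $n$ choices for each. We give a rank test that lets a path pass most positions safely, and show that only $O(q^2)$ rounds of guessing remain.

\subsubsection{Growing unimodular sets}
Let $T$ be unimodular and $R=N(T)$. A \emph{block} for $T$ is a nonempty set $Z\subseteq H(T)$ that has a matching onto $N(Z)\setminus R$. For $|Z|=1$, this is the familiar rule of zero forcing \cite{AIM}.

\begin{lemma}\label{le.grow}
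Let $T$ be unimodular and $R=N(T)$.
\begin{itemize}
\item[1)] If $Z$ is a block for $T$, then $T\cup Z$ is unimodular.
\item[2)] If $T'$ is unimodular and $N(T')\not\subseteq R$, then $T'$ contains a block for $T$.
\item[3)] Suppose that $T\cup U$ is matchable and that $U\setminus T\subseteq H\subseteq H(T)$. If $H$ contains a block, then it contains a block $Z$ such that $T\cup Z\cup U$ is matchable.
\end{itemize}
\end{lemma}
\begin{pf}
1) Since $Z\cap X\subseteq R$, we have $N[T\cup Z]=R\cup N(Z)$. So $T\cup Z$ is matchable and tight. An $s$-matching maps $T$ onto $R$ without fixed points. It therefore maps $Z$ outside $R$, and fixes no vertex of $Z$.

2) Let $T_2\subseteq T'$ be a minimal tight set with $N(T_2)\not\subseteq R$, and let $\mu$ be a matching of it. Let $T_1$ be a maximal tight proper subset of $T_2$. Then $N(T_1)\subseteq R$.

We claim that every state $v\in T_2\setminus T_1$ lies in $N(T_1)$. Suppose that $v$ does not. For nonempty $E\subseteq(T_2\setminus T_1)-v$, the set $T_1\cup E$ is not tight, so $|N[E]\setminus N(T_1)|>|E|$. By Hall's theorem, $(T_2\setminus T_1)-v$ has an $s$-matching that avoids $N(T_1)+v$. Together with $\mu$ on $T_1$ and $v\mapsto v$, this contradicts the unimodularity of $T_2$.

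Now let $Z=\{v\in T_2:\mu(v)\notin R\}$. This set is nonempty and disjoint from $T$, and $Z\subseteq T_2\setminus T_1\subseteq U\cup R$. Also $\mu(Z)=N(T_2)\setminus R\supseteq N(Z)\setminus R$. So $Z$ is a block.

3) Let $H_1$ be the largest minimizer of the submodular function $|N(H')\setminus R|-|H'|$ over $H'\subseteq H$. By maximality, for every nonempty $H'\subseteq H\setminus H_1$,
\begin{equation}\label{eq.sur}
|N(H')\setminus(R\cup N(H_1))|>|H'| .
\end{equation}
By the deficiency form of Hall's theorem, a maximum matching from $H_1$ into $X\setminus R$ covers $N(H_1)\setminus R$. Since $T\cup U$ is matchable, $U\cap H_1$ has a matching into $X\setminus R$. Augmenting it gives a set $Z$, with $U\cap H_1\subseteq Z\subseteq H_1$, that is matched onto $N(H_1)\setminus R$.

If $Z$ were empty, then $N(H_1)\subseteq R$. A block in $H$ would then be disjoint from $H_1$ and violate \eqref{eq.sur}. So $Z$ is a block. By \eqref{eq.sur}, the inputs in $H\setminus H_1$ have a matching that avoids $R\cup N(H_1)$. Hence $T\cup Z\cup U$ is matchable.
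\end{pf}

Starting from any unimodular set, add blocks until none is left. By part 2), the out-neighborhood $R_\infty$ of the final set contains $N(T')$ for every unimodular $T'$. In particular, $R_\infty$ depends neither on the starting set nor on the choices. Let $\cK$ be the family of sink SCCs of the induced digraph $\cG[X\setminus R_\infty]$. For $R\subseteq R_\infty$, put
\[
\cK(R)=\{K\in\cK:N(K)\subseteq K\cup R\}.
\]
This family grows with $R$.

We extend $\cM$ to a matroid $\cM^+$ on $X\cup\cK$, in which each $K\in\cK$ is a single new element. It is the matroid of independent transversals of the sets $\{x\}$, $x\in X$, and $K\in\cK$. Its rank function is
\[
r^+(J\cup\cK')=\max_{x_K\in K}\ r\bigl(J\cup\{x_K:K\in\cK'\}\bigr)
\]
for $J\subseteq X$ and $\cK'\subseteq\cK$, and it can be evaluated by matroid intersection. Write $\cl^+$ and $\nu^+$ for closure and nullity in $\cM^+$.

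Suppose that $J$ meets no member of $\cK'$. Choosing one state in each member and completing to a spanning set shows that the smallest spanning set of $\cM$ that contains $J$ and meets every member of $\cK'$ has size
\begin{equation}\label{eq.cost}
r(X)+\nu^+(J\cup\cK').
\end{equation}

\subsubsection{A rank test}
Call a feasible placement $S$ \emph{extremal} if it is optimal and, subject to this, $|T_S|$ is smallest. The next lemma excludes certain heads from carrying a sensor.

\begin{lemma}\label{le.safe}
Let $S$ be extremal, $T=T_S$ and $R=N(T)$, and take the paths defined by any matching of $T$. Let $z\in S$ be a head with $N(z)\not\subseteq R$ and $\Pi(z)\ne\emptyset$. Then
\[
z\notin\cl^+\bigl(\Pi(z)\cup\cK(R)\bigr).
\]
\end{lemma}
\begin{pf}
Put $X'=X\setminus R$, $H_0=H(T)\setminus S$ and $J_0=(H(T)\cap S)-z$. By Lemma~\ref{le.fix}, $H_0\cup(X'\setminus S)$ is independent in $\cH_R$. Let $\cH'=(\cH_R/H_0)|X'$, with nullity function $\nu$. Let $\cE$ be the dual of $\cH'$, and let $d$ be its rank. Then $S\cap X'$ contains a base of $\cE$. For every base $W$ of $\cE$, the set $H_0\cup(X'\setminus W)$ is independent in $\cH_R$.

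\emph{Step 1: moving the sensor backwards.} Let $y\in\Pi(z)$, let $W$ be a base of $\cE$, and let $S'\supseteq(J_0+y)\cup W$ span $\cM$. We show that $T_{S'}\subseteq T-y$. Write $T_{S'}=E_1\cup E_2$ with
\[
E_1\subseteq T-y+z,\qquad E_2\subseteq H_0\cup(X'\setminus W).
\]
The set $T-y+z$ has an $s$-matching into $R$: fix the states after $y$ on its path, and send every other vertex to its successor. Hence $|N[T_{S'}]\cap R|\ge|E_1|$, and tightness gives $|N[T_{S'}]\setminus R|\le|E_2|$. As $E_2$ is independent in $\cH_R$, this forces $E_2=\emptyset$. Then $N[T_{S'}]\subseteq R$, so $z\notin T_{S'}$, as claimed.

By Lemma~\ref{le.feas}, $S'$ is feasible. Since $S$ is extremal, $|S'|>|S|$.

\emph{Step 2: a rank comparison.} For $J\subseteq R$, let $\rho(J)$ be the maximum of $r(J\cup W)$ over the bases $W$ of $\cE$. The rank of $X'\setminus F$ in $\cE$ is $d-\nu(F)$. So the matroid intersection theorem, applied to $(\cM/J)|X'$ and $\cE$, gives
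\begin{equation}\label{eq.rho}
\rho(J)=d+\min_{F\subseteq X'}\,[\,r(J\cup F)-\nu(F)\,].
\end{equation}
Put $c=|J_0|+1+d+r(X)$. Since $S$ spans $\cM$ and contains $J_0+z$ and a base of $\cE$, we have $|S|\ge c-\rho(J_0+z)$. In Step 1 we can choose $S'$ of size $c-\rho(J_0+y)$. Therefore $\rho(J_0+y)<\rho(J_0+z)$. Adding one element raises $\rho$ by $0$ or $1$, so for all $y\in\Pi(z)$,
\[
\rho(J_0+y)=\rho(J_0),\qquad\rho(J_0+z)=\rho(J_0)+1 .
\]

The function minimized in \eqref{eq.rho} is submodular. Let $F$ be its largest minimizer for $J=J_0$. By the first equality, a minimizer $F_y$ for $J_0+y$ is also a minimizer for $J_0$, and $y\in\cl(J_0\cup F_y)$. Hence, in $\cM$,
\begin{equation}\label{eq.cl}
\Pi(z)\subseteq\cl(J_0\cup F),\qquad z\notin\cl(J_0\cup F),
\end{equation}
where the second statement follows from the second equality.

\emph{Step 3: adding $\cK(R)$.} Each $K\in\cK(R)$ is strongly connected and has $N[K]\setminus R=K$, so it is a circuit of $\cH_R$. Each element of $K$ is therefore spanned by the others, in $\cH_R$ and hence in $\cH'$. Consequently, adding $K$ to a subset of $X'$ that does not contain it raises $\nu$ by at least one.

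Let $\cK_1=\{K\in\cK(R):K\not\subseteq F\}$, and let $F'$ be the union of $F$ with $j\ge1$ members of $\cK_1$. These members are disjoint, so $\nu(F')\ge\nu(F)+j$. As $F'$ is not a minimizer,
\[
r(J_0\cup F')\ge r(J_0\cup F)+j+1 .
\]
With \eqref{eq.cl}, this verifies Rado's condition in $\cM/(J_0\cup F)$ for the family consisting of $\{z\}$ and the members of $\cK_1$. Thus $z\notin\cl^+(J_0\cup F\cup\cK_1)$. This closure contains $\Pi(z)$ by \eqref{eq.cl}, and it contains every element of $\cK(R)$. The lemma follows.
\end{pf}

\subsubsection{The algorithm}
A run maintains a unimodular set $T$, its paths $P_1,\dots,P_q$, and a counter $t$. Every head is \emph{undecided}, \emph{released} or \emph{frozen}. Ties are broken by a fixed rule.

\smallskip
\noindent\textbf{Algorithm 1.} Compute $R_\infty$ and $\cK$. For each
\[
\sigma\in\{0,1,\dots,3q^2+q+1\}^q,
\]
perform the following run. Start with $T=\emptyset$, $P_i=(u_i)$, $t=0$, and all heads released. Repeatedly apply the first applicable rule.
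\begin{itemize}
\item \emph{Advance.} If the released heads contain a block, choose a block $Z$ among them with $T\cup Z\cup U$ matchable. Extend the paths along a matching of $Z$ onto $N(Z)\setminus N(T)$, and replace $T$ by $T\cup Z$. The new heads are undecided.
\item \emph{Release.} If an undecided head $h$ has $\Pi(h)\ne\emptyset$ and $h\in\cl^+(\Pi(h)\cup\cK(N(T)))$, release it.
\item \emph{Round.} If there is an undecided head, increase $t$ by one. For each path $P_i$ with an undecided head, freeze the head if $\sigma_i=t$ and release it otherwise.
\item \emph{Stop.} Compute $S(T)$, if it exists, and end the run.
\end{itemize}
Return a smallest placement found in any run.
\smallskip

Inputs are always released, so Lemma~\ref{le.grow} shows that Advance is well defined and that $T\cup U$ stays matchable. A frozen head remains frozen until the run ends.

To analyze the algorithm, fix an extremal placement $S^0$ and put $T^0=T_{S^0}$, $R^*=N(T^0)$ and
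\[
\Phi=\{z\in S^0\cap R^*:N(z)\not\subseteq R^*\}.
\]
The \emph{guided run} follows the same rules with two changes. Release is never applied to a member of $\Phi$, and each Round freezes exactly the undecided heads that lie in $\Phi$. Let $T^*$ be the value of $T$ at the end of this run.

\begin{lemma}\label{le.guide}
We have $N(T^*)=R^*$, and $T^*=T_{S^*}$ for some extremal placement $S^*\supseteq\Phi$. During the guided run, no head in $\Phi$ ever meets the condition of Release.
\end{lemma}
\begin{pf}
Let $J^0=V\setminus(S^0\cup T^0)$. By Lemma~\ref{le.fix}, $J^0$ is independent in $\cH_{R^*}$ and has a matching into $X\setminus R^*$.

We first show by induction that $N(T)\subseteq R^*$ throughout the run. Let $Z$ be the block used by an Advance, and let $Z'$ be the set of its members that have an out-neighbor outside $R^*$. The members of $Z'$ lie in $U\cup R^*$, but not in $T^0$ or $\Phi$. So $Z'\subseteq J^0$. If $Z'\ne\emptyset$, then
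\[
|N(Z')\setminus R^*|=|N[Z']\setminus R^*|>|Z'|,
\]
while $Z\setminus Z'$ has a matching into $R^*\setminus N(T)$. This gives $|N(Z)\setminus N(T)|>|Z|$, which is impossible for a block. Hence $Z'=\emptyset$, and the inclusion is preserved.

If $N(T^*)\ne R^*$, then $T^0$ contains a block for $T^*$, by Lemma~\ref{le.grow}. This block avoids $\Phi$, so its members are released when the run stops. Advance would then still apply. Hence $N(T^*)=R^*$ and $|T^*|=|T^0|$.

Every member of $J^0\cup\Phi$ has an out-neighbor outside $R^*$, so it is not in $T^*$. An input outside $J^0$ lies in $T^0$, so all its out-neighbors are in $R^*$. Such an input belongs to $T^*$, because $T^*\cup U$ is matchable. Thus $S^*=V\setminus(T^*\cup J^0)$ is a subset of $X$ that contains $\Phi$. By Lemma~\ref{le.fix}, it is feasible with $T_{S^*}=T^*$. As $|S^*|=|S^0|$, it is extremal.

Finally, a head $h\in\Phi$ remains a head until the end, with the same set $\Pi(h)$. At all times $\cK(N(T))\subseteq\cK(R^*)$. Lemma~\ref{le.safe}, applied to $S^*$, gives the last assertion.
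\end{pf}

\begin{lemma}\label{le.rounds}
The guided run has at most $3q^2+q+1$ Rounds.
\end{lemma}
\begin{pf}
\emph{Step 1: a set $L$ of at most $3q$ sensors.} Extend the matching of $T^*$ built by the run to a matching of $V\setminus S^*$. Follow it from each $u_i$ until a state of $S^*$ is reached. This gives disjoint paths $Q_1,\dots,Q_q$ that extend the final paths $P_i$. Let $L_0\subseteq S^*$ be the set of their last vertices.

For a state $x$ on some $Q_i$, let $\pi(x)$ be its predecessor there. For any other state, let $\pi(x)=x$. Then $\pi:X\to V\setminus L_0$ is a bijection, and $\pi(R^*)=T^*$. Define a digraph $\cD$ on $V\setminus L_0$ with arcs $v\to\pi(x)$ for all $x\in N[v]$. Every $E\subseteq V\setminus L_0$ satisfies $E\subseteq\pi(N[E])$. Hence
\begin{equation}\label{eq.closed}
E\text{ is tight}\iff\text{no arc of $\cD$ leaves }E .
\end{equation}

Let $K$ be a sink SCC of $\cD-T^*$. By \eqref{eq.closed}, $T^*\cup K$ is tight, so $K$ meets $S^*$. Call $K$ \emph{ordinary} if it belongs to $\cK(R^*)$ and meets no $Q_i$. We show that at most $2q$ of these sink SCCs are not ordinary.

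If $K$ meets $Q_i$, then it contains the first vertex of $Q_i$ outside $T^*$, because $\cD$ has arcs backwards along $Q_i$. This accounts for at most $q$ components.

If $K$ meets no $Q_i$, then $\pi$ fixes $K$ pointwise and $N[K]\subseteq K\cup R^*$. So $K$ is a sink SCC of $\cG[X\setminus R^*]$. If it also avoids $R_\infty$, it is ordinary. Adding blocks to $T^*$ shows that $R_\infty\setminus R^*$ is covered by at most $q$ paths of $\cG[X\setminus R^*]$, and a path meets at most one sink SCC. This accounts for at most $q$ further components.

Let $L$ consist of $L_0$ and one state of $S^*$ from each sink SCC of $\cD-T^*$ that is not ordinary. Let $\cK^*$ be the family of ordinary ones, and put $\Omega=L\cup\cK^*$. Then $|L|\le3q$, and \eqref{eq.span} and \eqref{eq.cost} give
\begin{equation}\label{eq.lb}
|S^*|\ge r(X)+\nu^+(\Omega).
\end{equation}

\emph{Step 2: in every Round with $T\ne T^*$, some undecided head lies in $\cl^+(L\cup\cK(R))$, where $R=N(T)$.} Let $Y$ be the set of undecided heads that belong to $T^*$. By Lemma~\ref{le.grow}, every tight $E\subseteq T^*$ with $N(E)\not\subseteq R$ contains a block for $T$. No member of this block is frozen, since $\Phi\cap T^*=\emptyset$. Not all members are released, since Advance does not apply. So $E$ meets $Y$. Taking $E=T^*$ shows that $Y\neq\emptyset$.

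Let $\Lambda=\cK^*\setminus\cK(R)$. Each $K\in\Lambda$ has an out-neighbor $x\in R^*\setminus R$ in $\cG$. By \eqref{eq.closed}, the vertices reachable from $\pi(x)$ in $\cD$ form a tight subset $E$ of $T^*$, and $x\in N(E)$. So we can choose $\varphi(K)\in Y$ that is reachable in $\cD$ from every vertex of $K$.

Suppose that the claim of this step fails. Then no $y\in Y$ lies in $\cl^+(\Omega\setminus\Lambda)$. We construct a nonempty $Y'\subseteq Y$ and a family $\Lambda'\subseteq\Lambda$ with
\begin{equation}\label{eq.swap}
\varphi(\Lambda')\subseteq Y',\qquad
\nu^+\bigl((\Omega\setminus\Lambda')\cup Y'\bigr)\le\nu^+(\Omega).
\end{equation}
If some $y\in Y$ lies outside $\cl^+(\Omega)$, take $Y'=\{y\}$ and $\Lambda'=\emptyset$.

Otherwise we use the shortest cycle exchange familiar from matroid intersection. Work in $\cM^+/(\Omega\setminus\Lambda)$ and fix a basis of $\Lambda$. Each $y\in Y$ is spanned by this basis and is not a loop. So its fundamental circuit is $\Gamma(y)+y$ for some nonempty $\Gamma(y)\subseteq\Lambda$. Form a digraph on $Y$ with an arc $y\to\varphi(K)$ for each $K\in\Gamma(y)$. Every vertex has an outgoing arc, so there is a shortest directed cycle $y_1,\dots,y_m$, possibly with $m=1$.

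Choose $K_a\in\Gamma(y_a)$ with $\varphi(K_a)=y_{a+1}$, taking indices modulo $m$. The $K_a$ are distinct. For $b\ne a$ we have $K_b\notin\Gamma(y_a)$, since the arc $y_a\to y_{b+1}$ would give a shorter cycle. Put $Y'=\{y_1,\dots,y_m\}$ and $\Lambda'=\{K_1,\dots,K_m\}$. The circuit $\Gamma(y_a)+y_a$ shows that $K_a$ is spanned by $(\Omega\setminus\Lambda')\cup Y'$ in $\cM^+$. This set has the same size as $\Omega$ and at least the same rank, which proves \eqref{eq.swap}.

The set $Y'\subseteq R^*$ meets no member of $\cK$. So by \eqref{eq.cost}, \eqref{eq.lb} and \eqref{eq.swap}, there is a spanning set $S'$ of $\cM$ with $|S'|\le|S^*|$ that contains $L\cup Y'$ and meets every member of $\cK^*\setminus\Lambda'$.

Every vertex of $\cD-T^*$ reaches a sink SCC of $\cD-T^*$. That component either meets $S'$, or belongs to $\Lambda'$ and then reaches $Y'\subseteq S'$ in $\cD$. Since $L_0\subseteq S'$, statement \eqref{eq.closed} applies to $T_{S'}$ and yields $T_{S'}\subseteq T^*\setminus Y'$. By Lemma~\ref{le.feas}, $S'$ is feasible. This contradicts the extremality of $S^*$.

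\emph{Step 3: counting.} Charge each Round with $T\ne T^*$ to a head provided by Step 2. Let $h_1,\dots,h_m$ be the heads charged on one path, in order of time. They are distinct, because a Round decides all undecided heads. Put $\Theta_j=\Pi(h_j)\cup\cK(N(T))$, with $T$ taken at the Round charged to $h_j$. Then
\[
\Theta_j+h_j\subseteq\Theta_{j+1},\qquad h_j\in\cl^+(\Theta_j\cup L).
\]
For $j\ge2$, the set $\Pi(h_j)$ is nonempty. By Lemma~\ref{le.guide}, no undecided head meets the condition of Release at a Round. Hence $h_j\notin\cl^+(\Theta_j)$.

The quantity $r^+(\Theta\cup L)-r^+(\Theta)$ lies between $0$ and $|L|$ and does not increase as $\Theta$ grows. For each $j\ge2$, it drops by one from $\Theta_j$ to $\Theta_j+h_j$. So $m\le3q+1$, and at most $q(3q+1)$ Rounds have $T\ne T^*$. Once $T=T^*$, no new head appears, so at most one more Round occurs.
\end{pf}

\begin{theorem}\label{th.fpt}
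Algorithm 1 solves $\cP$ in time
\[
(6q^2+2q+4)^q\,n^{O(1)}=2^{O(q\log q)}\,n^{O(1)},
\]
where the degree of the polynomial does not depend on $q$.
\end{theorem}
\begin{pf}
Every placement computed is feasible, by Lemma~\ref{le.fix}. Let $\sigma_i$ be the number of the Round in which the guided run freezes the head of $P_i$, or $0$ if this never happens. By Lemma~\ref{le.rounds}, the algorithm tries this $\sigma$. By Lemma~\ref{le.guide}, the run for $\sigma$ coincides with the guided run. It therefore computes $S(T^*)$, and $|S(T^*)|\le|S^*|=\OPT$.

There are $(3q^2+q+2)^q$ runs. Each has $O(n)$ steps, since Advance adds a state to the paths and Release and Round each decide a head. A block is found by testing the at most $2^q$ sets of heads, and this also serves to compute $R_\infty$. All other operations take polynomial time.
\end{pf}

\begin{remark}
Thus $\cP$ is polynomially solvable whenever $q=O(\log n/\log\log n)$. Since $\OPT\ge q$, it is also fixed-parameter tractable in the number of sensors.
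\end{remark}

Problem $\cP''$ of \cite{CZAX} allows a dedicated sensor to measure either a state or an input.

\begin{corollary}\label{cor}
The bounds of Theorems~\ref{th.apx}--\ref{th.fpt} also hold for $\cP''$.
\end{corollary}
\begin{pf}
Turn each input $u$ into a state whose only incoming arc comes from a new input $\hat u$. In the Rosenbrock matrix, the column of $\hat u$ has its only nonzero entry in the row of $u$. Deleting these rows and columns leaves the matrix of the original system. So the new instance of $\cP$ has the same feasible placements and the same $q$, which gives the algorithmic bounds.

For the lower bounds, delete all arcs from clauses to the states $x_{i,1}$ (and $x'_{i,1}$) in our chain networks. Such arcs never satisfy a clause, so both proofs are unchanged. The resulting networks arise by the above transformation from instances of $\cP''$ with dedicated inputs.
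\end{pf}

\section{Illustrative example}\label{s.ex}
Take one input and six states, with arcs
\begin{gather*}
u\to x_1\to x_2\to x_3\to x_4,\\
x_5\to x_3,\qquad x_6\to x_6,\qquad x_6\to x_4 .
\end{gather*}
Only $x_6$ has a self-loop, so the exact algorithm of \cite{CZAX} does not apply. A set spans $\cM$ exactly when it contains $x_4$ and at least one of $x_2,x_5$. Also $R_\infty=\{x_1,\dots,x_4\}$ and $\cK=\{\{x_5\},\{x_6\}\}$.

Here $T_0=\{u\}$. The vertex $x_1$ is a loop of $\cH_{\{x_1\}}$, so $S(T_0)$ must contain it. Hence $S(T_0)$ has three sensors, for instance $\{x_1,x_2,x_4\}$.

Now run Algorithm 1 with $\sigma_1=2$. The path advances to $x_1$, which is released in the first Round. It then advances to $x_2$. At this point $\cK(N(T))=\emptyset$ and $x_2\notin\cl^+(\{x_1\})$, so the second Round takes place and freezes $x_2$. The run stops with $T=\{u,x_1\}$ and $S(T)=\{x_2,x_4\}$. This is optimal, as $r(X)=2$. The additive error $q$ of Theorem~\ref{th.apx} is therefore attained.

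\section{Conclusion}\label{s.con}
Under Assumption~\ref{as}, the minimal GSIO problem can be approximated within a factor of $2$ in polynomial time, and within no smaller constant unless $\mathrm{P}=\mathrm{NP}$. It can be solved exactly in time $2^{O(q\log q)}n^{O(1)}$, and under ETH the order of this exponent cannot be improved. The difficulty of the problem thus comes from the number of unknown inputs rather than from the size of the network. Our exchange arguments use the fact that all sensors have the same cost, and we have not treated unequal costs or states that cannot be measured.

\begin{thebibliography}{99}
\bibitem{BHM} T. Boukhobza, F. Hamelin, and S. Martinez-Martinez, ``State and input observability for structured linear systems: A graph-theoretic approach,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{BH09} T. Boukhobza and F. Hamelin, ``State and input observability recovering by additional sensor implementation: A graph-theoretic approach,'' \emph{Automatica}, vol. 45, 2009.
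\bibitem{BH11} T. Boukhobza and F. Hamelin, ``Observability analysis and sensor location study for structured linear systems in descriptor form with unknown inputs,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{PKA} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{CABP} A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, ``Input selection for performance and controllability of structured linear descriptor systems,'' arXiv:1412.3868.
\bibitem{TS} S. Terasaki and K. Sato, ``Minimal controllability problems on linear structural descriptor systems,'' arXiv:2011.04159.
\bibitem{CZAX} R. Cheng, Y. Zhang, Amin MD Al, and Y. Xia, ``Minimal sensor placement for generic state and unknown input observability,'' arXiv:2408.09938, 2024. Statement numbers refer to this version.
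\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Oxl} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{Lor} M. Lorea, ``Hypergraphes et matro\"{\i}des,'' \emph{Cahiers Centre \'Etudes Rech. Op\'er.}, vol. 17, 1975.
\bibitem{Mur} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2010.
\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot, and O. Regev, ``A new multilayered PCP and the hardness of hypergraph vertex cover,'' \emph{SIAM J. Comput.}, vol. 34, 2005. See Lemmas 4.2 and 4.3 of arXiv:cs/0304026.
\bibitem{LMS} D. Lokshtanov, D. Marx, and S. Saurabh, ``Slightly superexponential parameterized problems,'' \emph{SIAM J. Comput.}, vol. 47, 2018; arXiv:1902.08723.
\bibitem{AIM} AIM Minimum Rank--Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol. 428, 2008.
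\end{thebibliography}
\end{document}
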